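# On the Integrality Gap of Bicriteria Multicut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the bicriteria version of weighted MULTICUT, in which an $\varepsilon$ fraction of the demand pairs may remain connected. We show that the semidefinite relaxation with triangle inequalities has gap $\Theta(\sqrt{\log n\,\log(1/\varepsilon)})$ whenever $(\log n)^\gamma\le\log(1/\varepsilon)\le\log n$ for a fixed $\gamma>0$. For all $1/n\le\varepsilon\le1/2$, the same bound holds up to a factor of $2^{O(\sqrt{\log\log n})}$. It follows that the $m$-orthogonal separators of Chlamtac, Makarychev, and Makarychev have asymptotically optimal distortion when $(\log n)^\gamma\le\log m\le\log n$.

## 1. Introduction

An instance of MULTICUT consists of an undirected graph $G$ on $n$ vertices, positive edge costs, and a set of *demand pairs* of vertices. A *cutset* is a set of edges, and one seeks a cheapest cutset whose removal disconnects every demand pair. A $(1-\varepsilon,\beta)$-*bicriteria approximation* may leave an $\varepsilon$ fraction of the pairs connected, and must pay at most $\beta$ times the cost of disconnecting all of them.

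Chawla, Krauthgamer, Kumar, Rabani, and Sivakumar [6] used this problem to carry hardness of approximation from MULTICUT to SPARSEST-CUT. They proved that the Unique Games Conjecture excludes every constant $\beta$, even for $\varepsilon=1/8$. They asked how far their hardness factor can be raised, and pointed out that a factor of $(\log n)^c$ with $c>1/2$ would separate MULTICUT from SPARSEST-CUT.

We study the corresponding question for the semidefinite relaxation, as a function of $\varepsilon$. Its gap is $O(\sqrt{\log n})$ for constant $\varepsilon$ and $\Theta(\log n)$ for $\varepsilon=0$. We construct instances showing that the gap in between is the geometric mean of $\log n$ and $\log(1/\varepsilon)$. The bound is tight up to a constant factor when $(\log n)^{\Omega(1)}\le\log(1/\varepsilon)\le\log n$.

### 1.1. Known results on MULTICUT and SPARSEST-CUT

Linear programming approximates MULTICUT within $O(\log n)$ [10]. Agarwal, Charikar, Makarychev, and Makarychev [1] showed that the semidefinite relaxation has gap $\Omega(\log n)$. Their instance, taken with fewer than $1/\varepsilon$ demand pairs, gives a bicriteria gap of $\Omega(\log(1/\varepsilon))$.

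For SPARSEST-CUT with general demands, the semidefinite gap is $\Theta(\sqrt{\log n})$, by results of Naor and Young [15] and of Chang, Naor, and Ren [5]. For uniform demands, the upper bound is due to Arora, Rao, and Vazirani [2], and a recent manuscript of OpenAI [16] gives a lower bound of $\Omega(\sqrt{\log n}/(\log\log n)^3)$.

Lemma 3.1 of [6] turns an $O(\sqrt{\log n})$-approximation for SPARSEST-CUT into a bicriteria approximation with $\beta=O(\sqrt{\log n}/\varepsilon)$. A direct application of the orthogonal separators of [7] improves this to $O(\sqrt{\log n\log(1/\varepsilon)})$, as we recall in Section 4. Orthogonal separators also underlie algorithms for unique games [7], small-set expansion [3], and sparsest $k$-partitioning [13].

The lower bounds above are at most $\max\{\sqrt{\log n},\log(1/\varepsilon)\}$ in order, and we know of no earlier one that exceeds this maximum. When $\log(1/\varepsilon)=\sqrt{\log n}$, the maximum is $(\log n)^{1/2}$. We show that the gap there is $\Theta((\log n)^{3/4})$.

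### 1.2. The semidefinite relaxation

The relaxation assigns a unit vector $x_u$ to each vertex and minimizes
$$\sum_{uv\in E}\operatorname{cost}(uv)\,\bigl(1-\langle x_u,x_v\rangle\bigr).$$
The vectors of each demand pair must be orthogonal, all inner products must be nonnegative, and the squared distances $|x_u-x_v|^2$ must satisfy the triangle inequality. A multicut gives a feasible solution by assigning orthonormal vectors to its components.

Let $\mathrm{SDP}(G)$ be the optimum of this program. Let $\mathrm{OPT}_\varepsilon(G)$ be the least cost of a cutset that leaves at most an $\varepsilon$ fraction of the demand pairs connected. Define $\operatorname{gap}(n,\varepsilon)$ as the least $\beta$ such that $\mathrm{OPT}_\varepsilon(G)\le\beta\cdot\mathrm{SDP}(G)$ for all instances with at most $n$ vertices.

### 1.3. Our results

**Theorem 1.1.** *There is a constant $c>0$ such that for all sufficiently large $n$, all $1/n\le\varepsilon\le1/2$, and all integers $j\ge1$,*
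$$\operatorname{gap}(n,\varepsilon)\ \ge\ c^{\,j}\,\log(1/\varepsilon)\,\sqrt{\frac{\log n}{\log(1/\varepsilon)+(\log n)^{1/j}\log\log n}}\ .$$

Taking $j=\lceil2/\gamma\rceil$ and $j=\lceil\sqrt{\log\log n}\,\rceil$ gives the lower bounds in the next two statements. The upper bound comes from Section 4.

**Corollary 1.2.** *Fix $\gamma>0$. If $(\log n)^\gamma\le\log(1/\varepsilon)\le\log n$, then $\operatorname{gap}(n,\varepsilon)=\Theta_\gamma(\sqrt{\log n\log(1/\varepsilon)})$.*

**Corollary 1.3.** *If $1/n\le\varepsilon\le1/2$, then $\operatorname{gap}(n,\varepsilon)\ge2^{-O(\sqrt{\log\log n})}\sqrt{\log n\log(1/\varepsilon)}$.*

The same instances limit orthogonal separators, whose definition appears in Section 4.

**Corollary 1.4.** *Fix $\gamma>0$. If $n$ is large and $(\log n)^\gamma\le\log m\le\log n$, then there is a set of at most $n$ unit vectors, satisfying the $\ell_2^2$ triangle inequalities together with the origin, on which every $m$-orthogonal separator has distortion $\Omega_\gamma(\sqrt{\log n\log m})$.*

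**Techniques.** Our main tool is a $K$-fold graph product that multiplies a gap by $\Omega(\sqrt K)$ and, in our range of parameters, multiplies the logarithm of the size by $O(K)$. We apply it $j$ times to a hypercube instance with gap $\Omega(\log(1/\varepsilon))$. The use of orthogonal pairs in a cube, and of tensor squares, follows [1].

The product borrows several ideas from [16]:

- rounding different linear images of one parameter space, and comparing them after smoothing;
- correcting the vectors through auxiliary coordinates of small amplitude;
- repairing triangle inequalities with exponential kernels.

The construction in [16] starts from Euclidean space and loses logarithmic factors at several steps. Ours accepts an arbitrary graph and vector solution, so it can be iterated, and each round loses only a constant. This rests on three changes. We use just two lattices, obtained from Kashin's theorem. We represent gradients by multilinear interpolation. Finally, we prove second-order estimates that allow the repair to use only two scales.

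### 1.4. Preliminaries

Logarithms are to base 2, and $|\cdot|$ applied to a vector is the Euclidean or Hilbert norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Correlations.** A *correlation* on a set is a function $\kappa(u,v)=\langle x_u,x_v\rangle$, where the $x_u$ are unit vectors, such that for all $u,v,w$,
$$\kappa(u,v)+\kappa(v,w)-\kappa(u,w)\le1,\qquad \kappa(u,v)+\kappa(v,w)+\kappa(u,w)\ge-1.\tag{1}$$
The *length* of a pair $u,v$ is $1-\kappa(u,v)$. Lengths satisfy the triangle inequality. Averages and pullbacks of correlations are correlations, and so is $\mathbb E f(u)f(v)$ for a random $\pm1$-valued function $f$.

**Fact 1.5.** *If a correlation vanishes on all demand pairs, then the vectors $x_u\otimes x_u$ are feasible for the relaxation. Their value is at most twice the cost-weighted sum of the edge lengths.*

*Proof.* The new inner products are $\kappa^2$, and $1-\kappa^2\le2(1-\kappa)$. The system (1) is unchanged by negating vectors, so in checking a triangle inequality we may assume that $a=\kappa(u,v)$ and $b=\kappa(v,w)$ are nonnegative. If $a+b\le1$, then $a^2+b^2\le1$. Otherwise $\kappa(u,w)^2\ge(a+b-1)^2\ge a^2+b^2-1$. □

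**Expansion.** A *weighted graph* $H$ is a finite graph without isolated vertices, together with a probability distribution of full support on its edges. Its *size* is the number of vertices plus the number of edges. A random vertex is a random endpoint of a random edge. We say that $H$ has *expansion* $h\in(0,1]$ if every $f:V(H)\to\mathbb R$ satisfies
$$\mathbb E_{uv}|f(u)-f(v)|\ \ge\ h\,\min_{\lambda\in\mathbb R}\mathbb E_u|f(u)-\lambda|.$$
For a finite set $Z$, we write $Z\times H$ for the disjoint union of copies of $H$ indexed by $Z$.

Let $X$ be the space obtained by making each edge of $H$ a unit interval. A random point of $X$ is a uniform point on a random edge. The product $X^K$ is a union of $K$-dimensional cubes, called *faces*.

**Fact 1.6.** *If $H$ has expansion $h$, then every Lipschitz function $F$ on $X^K$ satisfies $\min_\lambda\mathbb E|F-\lambda|\le(C/h)\,\mathbb E|\nabla F|$.*

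*Proof.* For $K=1$, comparing a point with a random endpoint of its edge gives the inequality with constant $1+1/h$. Bobkov and Houdré [4] prove that such an inequality passes to all powers, with the Euclidean product metric, at a loss of at most $2\sqrt6$. Their hypothesis that $|\nabla F|^2=\sum_k|\partial_kF|^2$ almost everywhere holds by Rademacher's theorem on each face. □

**Kashin matrices.** Kashin's theorem ([12]; see [17, Chapter 6]) states that, with probability $1-o(1)$, all vectors $x$ in a uniformly random subspace of $\mathbb R^N$ of dimension at most $3N/4$ satisfy $\|x\|_1\ge c\sqrt N|x|$.

**Fact 1.7.** *For all sufficiently large $K$ there are $2K\times K$ matrices $A_1,A_2$, with no zero rows and with singular values in $[1/3,3]$, such that for all $s\in\{1,2\}$, $\theta\in\mathbb R^K$, and $a_1,a_2\in\mathbb R^{2K}$,*
$$\|A_s\theta\|_1\ge c\sqrt K\,|\theta|,\tag{2}$$
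$$|A_1^{T}a_1|\le\frac C{\sqrt K}\bigl(\|a_1\|_1+\|a_2\|_1\bigr)+C\,|A_1^{T}a_1-A_2^{T}a_2|.\tag{3}$$

*Proof.* Take independent Gaussian entries of variance $1/K$. The extreme singular values converge to $\sqrt2\pm1$ [8]. Apply Kashin's theorem to the two column spaces and to the kernel of $(a_1,a_2)\mapsto A_1^Ta_1-A_2^Ta_2$. The column spaces give (2).

For (3), choose $b$ with $A_2^Tb=A_1^Ta_1-A_2^Ta_2$ and $|b|\le3|A_2^Tb|$. Then $(a_1,a_2+b)$ lies in the kernel, so $|a_1|\le CK^{-1/2}(\|a_1\|_1+\|a_2\|_1+\sqrt{2K}|b|)$. □

**Hypercubes.** Let $t$ be a multiple of 4. Call $a\in\{0,1\}^t$ *balanced* if it has $t/2$ ones, and let $1_i$ be the $i$-th unit vector. Frankl and Rödl [9] proved that a set $A\subseteq\{0,1\}^t$ with no two points at Hamming distance $t/2$ has at most $2^{(1-c_0)t}$ elements, for an absolute constant $c_0>0$. Every set $A$ spans at most $\frac12|A|\log|A|$ cube edges [11]. Together these give the following.

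**Fact 1.8.** *Suppose that disjoint subsets of $\{0,1\}^t$ each contain no two points at distance $t/2$. Then at most a $1-c_0$ fraction of the cube edges have both endpoints in the same subset.*

**Organization.** Section 2 presents the graph product. Section 3 uses it to prove Theorem 1.1. Section 4 gives the matching upper bound and proves Corollary 1.4.

## 2. A product that amplifies the gap

If a graph has expansion $h$ and a correlation gives its edges length at most $\ell$, then $h/\ell$ measures the advantage of the vectors over cuts. The following lemma increases this ratio.

**Lemma 2.1.** *There is an integer constant $K_0$ with the following property. Let $K\ge K_0$ be an integer, let $0<\ell\le1$, and let $H$ be a weighted graph with expansion $h$. Then there are a weighted graph $H'$, a number $0<\ell'\le\ell/2$, and a root map $r=(r_1,\dots,r_K):V(H')\to V(H)^K$ such that:*

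1. *$\log(1/\ell')\le CK\log(K/\ell)$ and $\log\operatorname{size}(H')\le K\log\operatorname{size}(H)+CK^2\log(K/\ell)$.*
2. *A random edge $e'$ of $H'$ can be drawn jointly with independent random edges $e_1,\dots,e_K$ of $H$, so that $r_k(u)$ is an endpoint of $e_k$ for every $k$ and both endpoints $u$ of $e'$.*
3. *For every finite set $Z$ and every correlation $\kappa$ on $Z\times H$ with edge lengths at most $\ell$, there is a correlation $\kappa'$ on $Z^K\times H'$ with edge lengths at most $\ell'$ and*
$$\Bigl|\kappa'(u,v)-\frac1K\sum_k\kappa(r_k(u),r_k(v))\Bigr|\le3\ell\quad\text{for all }u,v.$$
*Here $r_k$ maps copy $(z_1,\dots,z_K)$ of $H'$ to copy $z_k$ of $H$.*
4. *$H'$ has expansion $h'$, where $h'/\ell'\ge c\sqrt K\cdot h/\ell$.*

We first describe $H'$ (Section 2.1), then construct the vectors (Section 2.2), and finally bound the expansion (Section 2.3).

### 2.1. The construction

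Set
$$\delta=(\ell/K)^{C_0K},\qquad\tau=\delta^5,\qquad R=\lceil1/(K^2\tau)\rceil,$$
where $C_0$ is a large absolute constant. We will take $\ell'=C\ell\tau/K$.

Name the endpoints of each edge $e$ of $H$ as $e^0$ and $e^1$. For $\xi\in[0,1]$, let $e(\xi)\in X$ be the point of $e$ at distance $\xi$ from $e^0$. Put $e(\xi)=e^0$ for $\xi<0$ and $e(\xi)=e^1$ for $\xi>1$. For a tuple of edges $\mathbf e=(e_1,\dots,e_K)$ and $\theta\in\mathbb R^K$, write $\mathbf e(\theta)=(e_k(\theta_k))_k\in X^K$. Let $[\theta]$ be $\theta$ with each coordinate rounded to the nearest multiple of $K^{-3}$, and let
$$\Omega=[-1,2]^K,\qquad\Omega^+=[-1-1/K,\ 2+1/K]^K.$$

Consider the following experiment. Independently choose a tuple $\mathbf e$ of $K$ independent random edges, a uniform $\theta\in\Omega^+$, a uniform $s\in\{1,2\}$, and a uniform $i\in\{1,\dots,2K\}$. Round each coordinate of $A_s\theta$ to one of the two neighboring multiples of $\tau$, independently and without bias. Call the result $y$, and let $y'$ be $y$ with coordinate $i$ rounded the other way. The experiment produces:

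- a *hypercube edge* between the *lattice vertices* $(\mathbf e,s,y)$ and $(\mathbf e,s,y')$;
- a *cross edge* between $(\mathbf e,s,y)$ and the *base vertex* $\mathbf e([\theta])$.

Base vertices are points of $X^K$, so different faces may share them.

The graph $H'$ consists of all edges produced with positive probability, with each cross edge subdivided into a path of $R$ edges. To draw a random edge of $H'$, run the experiment. With probability $1/2$ output the hypercube edge, and otherwise output a uniform edge of the cross path.

The root of a lattice vertex $(\mathbf e,s,y)$, and of the interior vertices of its cross paths, is $(e_1^0,\dots,e_K^0)$. The root of a base vertex is obtained by moving each coordinate that lies in the interior of an edge $e$ to $e^0$. This gives item 2. Each tuple $\mathbf e$ contributes $(K/\tau)^{O(K)}$ vertices and edges, which gives item 1.

### 2.2. The vector solution

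We now prove item 3. Let $x_a$ be the vectors of $\kappa$. In this subsection $\mathbf e$ is a tuple of edges of $Z\times H$, so it also specifies a copy of $H'$. A *point* is a pair $p=(\mathbf e,\theta)$ with $\theta\in\mathbb R^K$.

We write $A\lesssim B$ if $A\le(K/\ell)^{CK}B$, where $C$ does not depend on $C_0$. We choose $C_0$ large enough that each of the finitely many estimates $A\lesssim\delta B$ below implies $A\le B$. Set
$$\eta_1=\ell/K^3,\qquad\eta_2=\delta^3<\eta_1.$$

**An ideal correlation and its smoothing.** Choose one uniform threshold $\xi\in[0,1]$. For each point $(\mathbf e,\theta)$, round coordinate $k$ to $e_k^1$ if $\theta_k>\xi$, and to $e_k^0$ otherwise. Let $\kappa^*(p,q)$ be the value of $\kappa$ on the rounded $k$-th coordinates of $p$ and $q$, averaged over $\xi$ and $k$.

This is a correlation, and it depends on a point $(\mathbf e,\theta)$ only through $\mathbf e(\theta)$. On tuples of vertices it equals the average in item 3. Moreover,
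$$1-\kappa^*\bigl((\mathbf e,\theta),(\mathbf e,\theta')\bigr)\le\ell\,\min\{1,\|\theta-\theta'\|_\infty\}.\tag{4}$$

Let $\psi$ be a smooth nondecreasing function that equals 0 below $-K^{-3}$ and 1 above $K^{-3}$, with $|\psi'|\le CK^3$ and $|\psi''|\le CK^6$. For an edge $e$ and a real number $b$, let $\phi_e(b)$ be the vector-valued function
$$\xi\ \mapsto\ x_{e^0}+\psi(b-\xi)\,(x_{e^1}-x_{e^0})$$
in $L_2[0,1]$. Define $\Phi(\mathbf e,\theta)=K^{-1/2}\bigoplus_k\phi_{e_k}(\theta_k)$.

We have $|x_{e^1}-x_{e^0}|^2\le2\ell$. By the triangle inequality, $|\langle x_{e^1}-x_{e^0},x\rangle|\le\ell$ whenever $x$ is a convex combination of the $x_a$. Also $\int\psi'=1$ and $\int(\psi')^2\le CK^3$. Hence, for $p=(\mathbf e,\theta)$ and $q=(\mathbf e',\theta')$,
$$|\langle\Phi(p),\Phi(q)\rangle-\kappa^*(p,q)|\le4\eta_1,\tag{5}$$
$$|\Phi(\mathbf e,\theta)-\Phi(\mathbf e,\theta')|^2\le C\ell K^2|\theta-\theta'|^2,\tag{6}$$
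$$\nabla_\theta\langle\Phi(p),\Phi(q)\rangle=\frac\ell K\,g(p,q),\qquad g_k(p,q):=\frac{\langle\phi'_{e_k}(\theta_k),\phi_{e'_k}(\theta'_k)\rangle}{\ell}\in[-1,1].\tag{7}$$

**Representing the gradient.** For $\omega\in\{\pm1\}^K$, inequality (2) shows that the functional $A_s\theta\mapsto\langle\omega,\theta\rangle$ has norm at most $C$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, there is $a^s(\omega)\in[-C,C]^{2K}$ with $A_s^Ta^s(\omega)=\omega$. (This is a Kashin representation in the sense of [14].)

Extend $a^s$ multilinearly, writing $a^s(g)=\sum_{S}\hat a^s_S\prod_{k\in S}g_k$, where $S$ ranges over subsets of $\{1,\dots,K\}$. For $g\in[-1,1]^K$, this is the expectation of $a^s(\omega)$ over independent signs with mean $g$. Therefore
$$A_s^Ta^s(g)=g,\qquad\|a^s(g)\|_\infty\le C.\tag{8}$$

Define
$$\Psi(\mathbf e,\theta)=\bigoplus_S\bigotimes_{k\in S}\phi_{e_k}(\theta_k),\qquad U_i^s(\mathbf e,\theta)=\frac\ell K\bigoplus_S\hat a^s_{S,i}\bigotimes_{k\in S}\frac{\phi'_{e_k}(\theta_k)}\ell.$$
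Then
$$\langle U_i^s(p),\Psi(q)\rangle=\frac\ell K\,a_i^s(g(p,q)).\tag{9}$$
Each direct sum has $2^K$ terms, each with at most $K$ factors. Thus $\Phi$, $\Psi$, $U_i^s$, their first derivatives in $\theta$, and the second derivatives of $\Phi$ all have norm $\lesssim1$.

**The vectors.** For a lattice vertex $u=(\mathbf e,s,y)$, write $y=A_s\theta_u+y_u^\perp$, with $y_u^\perp$ orthogonal to the columns of $A_s$. Put
$$p_u=(\mathbf e,\theta_u),\qquad Q_u=\sum_iy^\perp_{u,i}\,U_i^s(p_u).$$
Since $y$ is a rounding of some $A_s\theta$, each of $|\theta_u-\theta|$, $|y_u^\perp|$, and $|Q_u|$ is $\lesssim\tau$. For a base vertex $u$, let $p_u$ be any point that represents it, and let $Q_u=0$. In both cases set
$$P_u=\Phi(p_u)\oplus\bigl(\delta\,\Psi(p_u)+\delta^{-1}Q_u\bigr).$$

For lattice vertices $u=(\mathbf e,s,y)$ and $v=(\mathbf e,s,\tilde y)$ with the same $\mathbf e$ and $s$, let $\rho(u,v)=(\ell/K)\|y-\tilde y\|_1$. For all other pairs of distinct vertices, let $\rho(u,v)=\infty$, and let $\rho(u,u)=0$.

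**Lemma 2.2.** *There is an absolute constant $C_1\ge1$ such that all lattice and base vertices $u,v,w$ satisfy the following, where $\rho=\rho(u,v)$.*

- (a) $|\langle P_u,P_v\rangle-\kappa^*(p_u,p_v)|\le C_1\eta_1$.
- (b) $|\langle P_u-P_v,P_w\rangle|\le C_1\rho$.
- (c) $|P_u-P_v|^2\le\rho^2/\eta_2$. *If $\rho\ge\eta_2$, then also* $|P_u-P_v|^2\le C_1\rho^2/\eta_1$.

*Proof.* The second summand of $P_u$ has norm $\lesssim\delta$, so (a) follows from (5).

For the other parts we may assume $0<\rho<\infty$. Write $\Delta$ for the value of a quantity at $u$ minus its value at $v$. Each of $\Delta\theta$, $\Delta y^\perp$, $\Delta\Phi$, $\Delta\Psi$, and $\Delta Q$ has norm $\lesssim\rho$. If $\rho\ge\eta_2$, then $\|\Delta y^\perp\|_1\lesssim\tau\le\delta^2\rho$. Hence $\|A_s\Delta\theta\|_1\le2K\rho/\ell$, and (2) gives
$$|\Delta\theta|\le C\sqrt K\rho/\ell\qquad\text{when }\rho\ge\eta_2.\tag{10}$$

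For (c), we always have $|\Delta P|^2\lesssim\rho^2/\delta^2=\delta\rho^2/\eta_2$. If $\rho\ge\eta_2$, then (6) and (10) give $|\Delta\Phi|^2\le C\rho^2/\eta_1$. In that case the second summand of $\Delta P$ has norm $\lesssim\delta\rho+\tau/\delta\le2\delta\rho$. This proves (c).

For (b), put $q=p_w$ and expand:
$$\langle\Delta P,P_w\rangle=\langle\Delta\Phi,\Phi(q)\rangle+\langle\Delta Q,\Psi(q)\rangle+\delta^2\langle\Delta\Psi,\Psi(q)\rangle+\langle\Delta\Psi,Q_w\rangle+\delta^{-2}\langle\Delta Q,Q_w\rangle.$$
The last three terms are $\lesssim\delta^2\rho$ in absolute value. If $\rho\ge\eta_2$, the first term is at most $C\rho$ in absolute value by (7) and (10), and the second is $\lesssim\tau\le\delta^2\rho$.

Suppose instead that $\rho<\eta_2$, and let $a=a^s(g(p_v,q))$. By Taylor's theorem, (7), and (8), the first term equals $(\ell/K)\langle a,A_s\Delta\theta\rangle$ up to an error $\lesssim\rho^2\le\delta^3\rho$. By (9), the second term equals $(\ell/K)\langle a,\Delta y^\perp\rangle$ up to an error $\lesssim\tau\rho$. These two main terms add up to $(\ell/K)\langle a,\Delta y\rangle$, whose absolute value is at most $\|a\|_\infty\rho\le C\rho$. □

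**Restoring the triangle inequalities.** The two estimates in (c) allow us to repair the vectors at a constant loss.

**Lemma 2.3.** *There is a correlation $\kappa'$ on the lattice and base vertices such that $1-\kappa'(u,v)\le C\rho(u,v)$ and $|\kappa'(u,v)-\kappa^*(p_u,p_v)|\le C\eta_1$.*

*Proof.* Fix $u,v,w$, and let $a=\rho(u,v)$ and $b=\rho(v,w)$. Put $S_\eta=\min\{a,\eta\}\min\{b,\eta\}/\eta$. We claim that
$$-\langle P_u-P_v,P_w-P_v\rangle\le4C_1(S_{\eta_1}+S_{\eta_2}).\tag{11}$$
By symmetry, assume $a\le b$. The left side is then bounded as follows.

| Case | Bound | Reason |
|---|---|---|
| $b\le\eta_2$ | $ab/\eta_2$ | (c) and Cauchy–Schwarz |
| $a\le\eta_2<b$ | $2C_1a$ | (b) |
| $\eta_2<a\le b\le\eta_1$ | $C_1ab/\eta_1$ | (c) and Cauchy–Schwarz |
| $\eta_2<a\le\eta_1<b$ | $2C_1a$ | (b) |
| $\eta_1<a$ | $4C_1\eta_1$ | (a), and (1) for $\kappa^*$ |

Each case gives (11).

The kernel $E_\eta(u,v)=\eta\exp(-\rho(u,v)/\eta)$ is positive semidefinite, since it is block diagonal and each block is a product of Laplace kernels. Because $\rho(u,w)\le a+b$,
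$$E_\eta(v,v)+E_\eta(u,w)-E_\eta(u,v)-E_\eta(v,w)\ \ge\ \eta(1-e^{-a/\eta})(1-e^{-b/\eta})\ \ge\ S_\eta/4.\tag{12}$$

Let $n_u=1+C_1\eta_1-|P_u|^2$, which lies in $[0,2C_1\eta_1]$ by (a). The kernel $\min\{n_u,n_v\}$ is the Gram matrix of the indicators of the intervals $[0,n_u]$. For this kernel, the expression on the left of (12) is nonnegative. Define
$$W(u,v)=\langle P_u,P_v\rangle+\min\{n_u,n_v\}+16C_1\bigl(E_{\eta_1}(u,v)+E_{\eta_2}(u,v)\bigr).$$
This kernel is positive semidefinite, with constant diagonal $W_0=1+C_1\eta_1+16C_1(\eta_1+\eta_2)$. Let $\kappa'=W/W_0$.

The first inequality in (1) follows from (11) and (12). The second holds because (a) gives $W(u,v)+W(v,w)+W(u,w)\ge-1-3C_1\eta_1\ge-W_0$. The comparison with $\kappa^*$ also follows from (a). Finally,
$$W_0-W(u,v)\le\tfrac12|P_u-P_v|^2+\tfrac12|n_u-n_v|+32C_1\rho(u,v),$$
and by (b) each of the first two terms is at most $C_1\rho(u,v)$. □

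Under $\kappa'$, a hypercube edge has length at most $C\ell\tau/K$. By (4), the two ends of a cross edge form a pair of length at most $C\eta_1$.

To extend $\kappa'$ to the cross paths, choose one uniform $\xi\in[0,1]$. Replace the $i$-th interior vertex of each path, counted from the lattice end, by the base end if $i/R>\xi$ and by the lattice end otherwise. Average the resulting correlations over $\xi$. Each path edge now has length at most $C\eta_1/R\le C\ell\tau/K$.

If $u$ is replaced by $v$ (where $v=u$ for lattice and base vertices), then $p_v$ and $r(u)$ lie in a common face. By (4) and the triangle inequality, the error in item 3 is at most $2\ell+C\eta_1$. This is at most $3\ell$ for $K\ge K_0$, which proves item 3.

### 2.3. The expansion

Let $f:V(H')\to\mathbb R$, extended by zero to any unused lattice or base vertices. In the experiment of Section 2.1, let $\tau I_1$ be the expected absolute difference of $f$ across the hypercube edge. Let $I_2$ be the expected total variation of $f$ along the cross path. Put $I=I_1+K^2I_2$. Since $R\le2/(K^2\tau)$,
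$$\mathbb E_{uv}|f(u)-f(v)|=\frac{\tau I_1}2+\frac{I_2}{2R}\ge\frac{\tau I}4.\tag{13}$$

Below, $\mathbb E$ averages over $\mathbf e$ and $\theta\in\Omega^+$, and $\mathbb E_\Omega$ averages over $\mathbf e$ and $\theta\in\Omega$. Define
$$F(\mathbf e,\theta)=f(\mathbf e([\theta])),\qquad F_s(\mathbf e,\theta)=\mathbb E_y\,f(\mathbf e,s,y),$$
where $y$ is the random rounding of $A_s\theta$.

The function $F_s$ is a continuous, piecewise multilinear function of $A_s\theta$. Hence $\nabla F_s=A_s^Tb_s$ almost everywhere, where the $i$-th coordinate of $b_s(\mathbf e,\theta)$ is $1/\tau$ times the expected increment of $f$ along the hypercube edge in direction $i$. For $s=1,2$ we therefore have
$$\mathbb E\|b_s\|_1\le4KI_1,\qquad\mathbb E|F-F_s|\le2I_2.\tag{14}$$

Let $\nu$ be a smooth product density on $[-1/K,1/K]^K$, vanishing near the boundary, with $\int|\nabla\nu|\le CK^2$. For a function $g$ of $(\mathbf e,\theta)$, and for $\theta\in\Omega$, write $\bar g(\mathbf e,\theta)=\int g(\mathbf e,\theta+\omega)\nu(\omega)\,d\omega$. The volumes of $\Omega$ and $\Omega^+$ differ by at most a constant factor, so
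$$\mathbb E_\Omega|\bar g|\le C\,\mathbb E|g|,\qquad\mathbb E_\Omega|\nabla\bar g|\le CK^2\,\mathbb E|g|.$$

Since $\nabla\bar F_s=A_s^T\bar b_s$, inequality (3) gives the pointwise bound
$$|\nabla\bar F|\le\frac C{\sqrt K}\sum_s\|\bar b_s\|_1+C\sum_s|\nabla(\bar F-\bar F_s)|.$$
By (14), it follows that
$$\mathbb E_\Omega|\nabla\bar F|\le C\sqrt K\,I.\tag{15}$$

Every $\omega$ in the support of $\nu$ has $|\omega|\le K^{-1/2}$. Hence $\mathbb E_\Omega|F_1-\bar F_1|\le CK^{-1/2}\,\mathbb E|\nabla F_1|\le C\sqrt KI_1$. Using (14) again,
$$\mathbb E_\Omega|F-\bar F|\le C\sqrt K\,I.\tag{16}$$

When $\theta_k=-1$, the value $\bar F(\mathbf e,\theta)$ depends on $e_k$ only through $e_k^0$, because $\theta_k+\omega_k<0$ throughout the integral. Likewise, when $\theta_k=2$, it depends on $e_k$ only through $e_k^1$. So if we identify each edge affinely with $[-1,2]$, then $\bar F$ is a well-defined Lipschitz function on $X^K$. By Fact 1.6, (15), and (16), some $\lambda$ satisfies
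$$\mathbb E_\Omega|F-\lambda|\le C\sqrt K\,I/h.$$

Drawing $\theta$ from $\Omega^+$ instead of $\Omega$ raises the probability of any base vertex by a factor of at most $(1+1/K)^K\le e$. Thus the same bound holds for $\mathbb E|F-\lambda|$, with a larger constant. At a random vertex of $H'$, the value of $f$ differs from its value at the base vertex of the same experiment by at most $\tau I_1+I_2$ in expectation. Therefore
$$\mathbb E_u|f(u)-\lambda|\le C\sqrt K\,I/h.$$

By (13), $H'$ has expansion $h'=ch\tau/\sqrt K$. Since $\ell'=C\ell\tau/K$, item 4 follows. This completes the proof of Lemma 2.1. □

## 3. The gap for bicriteria MULTICUT

We now prove Theorem 1.1. We build an instance (Section 3.1), give a vector solution of constant value (Section 3.2), bound the cost of cutsets (Section 3.3), and choose the parameters (Section 3.4).

### 3.1. The instance

The parameters are a positive multiple $t$ of 4 and integers $K\ge K_0$ and $j\ge0$. Put $D=K^j$ and $q=2D$.

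**The starting graph.** The vertices of a graph $Y$ are the points of $(\mathbb Z/2q\mathbb Z)^t$ with at most one coordinate outside $\{0,q\}$. Two vertices are adjacent if they differ by $\pm1$ in a single coordinate. Thus $Y$ is a $t$-cube on the *corners* $\{0,q\}^t$, in which each cube edge has been replaced by two *arcs* of $q$ edges. The group $\{0,1\}^t$ acts on $Y$ by $x\mapsto x+qa$. It acts freely on edges, and we write $e+a$ for the image of an edge $e$.

With $\operatorname{dist}$ denoting cyclic distance, let
$$\kappa_0(x,x')=1-\frac2{qt}\sum_i\operatorname{dist}(x_i,x'_i).$$
This is a correlation, obtained by choosing a random coordinate and cutting its cycle into two halves at a random position. Every edge has length $\ell_0=1/(Dt)$. For every vertex $x$ and every balanced $a$, we have $\kappa_0(x,x+qa)=0$.

Let $H_0$ be a path with $2q$ equally likely edges. It has expansion $h_0=1/(2q)$, so $h_0/\ell_0=t/4$. Let $Z$ be the set of triples consisting of a corner and two arcs at that corner, possibly equal. Each $z\in Z$ maps $H_0$ into $Y$ by following the first arc into the corner and the second arc out. We pull $\kappa_0$ back to $Z\times H_0$ along these maps.

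**Amplification.** Apply Lemma 2.1 $j$ times. We obtain a weighted graph $H_j$ with expansion $h_j$, and a correlation $\kappa$ on $Z^D\times H_j$ with edge lengths at most $\ell_j$. For a constant $c\le1$,
$$h_j/\ell_j\ge\Lambda:=c^{\,j}\,t\sqrt D/4,\qquad\ell_0\le1/\Lambda.\tag{17}$$

Composing the root maps with the maps into $Y$ assigns to each vertex $u$ of $Z^D\times H_j$ a root $r(u)\in V(Y)^D$. The errors in item 3 sum to at most $3(\ell_0+\ell_1+\cdots)\le6\ell_0$, so
$$\Bigl|\kappa(u,v)-\frac1D\sum_{k=1}^D\kappa_0(r_k(u),r_k(v))\Bigr|\le6\ell_0.\tag{18}$$

**Terminals, costs, and demands.** The set of *terminals* is $\mathcal T=E(Y)^D$. For $T\in\mathcal T$, let $T+a$ be the result of applying $a$ to every coordinate.

Consider the following experiment. Choose $\mathbf z\in Z^D$ uniformly. Using item 2 repeatedly, draw a random edge $e$ in copy $\mathbf z$ of $H_j$ jointly with $D$ independent uniform edges of $H_0$. Let $T$ be the tuple of images of these edges under $z_1,\dots,z_D$, and let $u$ be a random endpoint of $e$. Then $T$ is uniform in $\mathcal T$, and $r_k(u)$ is an endpoint of the $k$-th edge of $T$ for every $k$.

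The instance $G$ has three kinds of edges.

- Each edge of $Z^D\times H_j$ costs $1/\ell_j$ times the probability that it is drawn as $e$.
- Each possible outcome $(u,T)$ gives a *link* between $u$ and $T$. It costs $1/\ell_0$ times the probability of that outcome.
- Each terminal $T$ starts a path, its *tail*, through new vertices $T_a$, one for each balanced $a$. Each tail edge costs $1/(\ell_0|\mathcal T|)$. The order of the vertices on the tail is fixed in Section 3.2.

The demand pairs are $\{T_a,\,T+a\}$, for all terminals $T$ and all balanced $a$.

### 3.2. The vector solution

**Lemma 3.1.** *For a suitable ordering of the tails, $\mathrm{SDP}(G)\le44$.*

*Proof.* Extend $\kappa$ by giving each terminal, and its whole tail, the vector of one vertex linked to it. Put $\zeta=7\ell_0$. By (18), every link has length at most $\zeta$, and $|\kappa(T,T+a)|\le\zeta$ for balanced $a$.

Set $\sigma(T_a)=1+\kappa(T,T+a)/\zeta\in[0,2]$, and set $\sigma=0$ on all other vertices. Order each tail by increasing $\sigma$. The kernel $1-|\sigma(u)-\sigma(v)|$ is a correlation, obtained from a uniform threshold in $[0,2]$. Hence
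$$\hat\kappa(u,v)=\frac{\kappa(u,v)+\zeta\,(1-|\sigma(u)-\sigma(v)|)}{1+\zeta}$$
is a correlation, and it vanishes on every demand pair.

Under $\hat\kappa$, each tail has total length at most $2\zeta$. The three kinds of edges therefore contribute at most 1, 7, and 14 to the cost-weighted length. The lemma follows from Fact 1.5. □

### 3.3. Cutsets

Run the experiment of Section 3.1 twice, independently given the same $\mathbf z$. Call the outcomes $(u,T)$ and $(u',T')$. We first relate the pair $(T,T')$ to edges of the $t$-cube.

**Lemma 3.2.** *For every partition of $\mathcal T$, and for uniform $i\in\{1,\dots,t\}$,*
$$\Pr[T\text{ and }T+1_i\text{ are separated}]\le6\Pr[T\text{ and }T'\text{ are separated}].$$

*Proof.* For $S\subseteq\{1,\dots,t\}$, say that a function has *type* $S$ if shifting its argument by $a$ multiplies it by $(-1)^{\sum_{i\in S}a_i}$. Functions on corners, on edges of $Y$, and on terminals decompose orthogonally into types.

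The Markov operator from $T$ to $T'$ is $P^{\otimes D}$, where $P=\frac12\Pi+\frac12N^*N$. Here $\Pi$ averages a function on $E(Y)$ over each arc, and $Nf(x)$ is the average of $f$ over the arcs at the corner $x$. The two terms correspond to drawing two edges from the same half of $H_0$ or from different halves.

Both $\Pi$ and $N$ preserve types. The operator $NN^*$ is the lazy walk on the $t$-cube, which has eigenvalue $1-|S|/t$ on type $S$. So on type $S$, the operator $P$ has norm at most $1-|S|/(2t)\le e^{-|S|/(2t)}$.

A tensor product of functions of types $S_1,\dots,S_D$ has type $S=S_1\triangle\cdots\triangle S_D$, and $|S|\le\sum_k|S_k|$. Hence $P^{\otimes D}$ also has norm at most $e^{-|S|/(2t)}\le1-|S|/(3t)$ on type $S$. For $f=\sum_Sf_S$ we get
$$\mathbb E\,(f(T)-f(T'))^2\ \ge\ \frac23\sum_S\frac{|S|}t\,\mathbb Ef_S^2\ =\ \frac16\,\mathbb E\,(f(T)-f(T+1_i))^2.$$
Summing over the indicators of the parts proves the lemma. □

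**Lemma 3.3.** *If $\varepsilon\le4^{-t}/2$, or if $t=4$ and $\varepsilon\le1/2$, then $\mathrm{OPT}_\varepsilon(G)=\Omega(\Lambda)$.*

*Proof.* Let $M$ be a cutset that leaves at most an $\varepsilon$ fraction of the demand pairs connected, and write $\operatorname{cost}(M)=x\Lambda$. Call a terminal *intact* if its tail contains no edge of $M$. The choice of costs and (17) give three bounds:

- the edge $e$ lies in $M$ with probability at most $h_jx$;
- the link $(u,T)$ lies in $M$ with probability at most $x$;
- the terminal $T$ fails to be intact with probability at most $x$.

Let $f$ be the indicator of a component of $G\setminus M$. In each copy of $H_j$, expansion shows that $\mathbb E|f(u)-f(u')|$ is at most $2/h_j$ times the expected absolute difference of $f$ across $e$. Summing over components and averaging over $\mathbf z$, we find that $u$ and $u'$ are disconnected with probability at most $2x$. Hence $T$ and $T'$ are disconnected with probability at most $4x$. By Lemma 3.2,
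$$\Pr[T\text{ and }T+1_i\text{ are disconnected}]\le24x.\tag{19}$$

Suppose first that $\varepsilon\le4^{-t}/2$. Each orbit $\{T+a:a\in\{0,1\}^t\}$ is a $t$-cube. All orbits account for the same number of demand pairs, which is at most $4^t$. So in at least half of the orbits, every demand pair is disconnected.

In such an orbit, group the intact terminals by component. No group contains both $T$ and $T+a$ for a balanced $a$, since $T_a$ would then be connected to $T+a$. By Fact 1.8, at least a $c_0$ fraction of the cube edges of the orbit have disconnected endpoints or an endpoint that is not intact. Thus $24x+2x\ge c_0/2$.

Suppose now that $t=4$ and $\varepsilon\le1/2$. For a random balanced $a$, the terminals $T$ and $T+a$ are disconnected with probability at least $1/2-x$. They are joined by two cube edges, each distributed as in (19). Thus $48x\ge1/2-x$. In both cases $x=\Omega(1)$. □

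### 3.4. Putting it all together

We first bound the size of $G$ for $j\ge1$. Let $s_i=\log(K/\ell_i)$. Then $s_0\le2\log(Dt)$, and item 1 of Lemma 2.1 gives $s_i\le(CK)^is_0$. The same item gives
$$\frac{\log\operatorname{size}(H_j)}{K^j}\le\log\operatorname{size}(H_0)+\sum_{i<j}\frac{CK^2s_i}{K^{i+1}}\le C^jK\log(Dt).$$
Also $\log|Z|=O(t)$ and $\log|E(Y)|=O(t+\log D)$, and each tail has at most $2^t$ vertices. So for an absolute constant $C_2\ge3$,
$$\log|V(G)|\le C_2^{\,j}\,D\,\bigl(t+K\log(Dt)\bigr).\tag{20}$$
We take $C_2$ large enough that the instance with no amplification rounds has $\log|V(G)|\le C_2t$.

Now let $n$, $\varepsilon$, and $j$ be as in Theorem 1.1, and put $L=\log n$. Let $t$ be the largest positive multiple of 4 that is at most $\log(1/\varepsilon)/C_2$, or let $t=4$ if there is none. Then $t=\Theta(\log(1/\varepsilon))$, the hypothesis of Lemma 3.3 holds, and $C_2t\le L$ for large $n$. Set
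$$B=t+L^{1/j}\log L,\qquad K=\bigl\lfloor(L/B)^{1/j}/C_2\bigr\rfloor.$$

If $K\ge K_0$, use $j$ rounds of amplification. Then
$$(2C_2)^{-j}L/B\ \le\ D\ \le\ C_2^{-j}L/B.$$
In particular $Dt\le L$ and $K\le L^{1/j}$, so (20) shows that $G$ has at most $n$ vertices. By Lemmas 3.1 and 3.3, its gap is $\Omega(\Lambda)$, which is at least $c^{\,j}t\sqrt{L/B}$.

If $K<K_0$, then $L/B\le(C_2K_0)^j$. The instance with no amplification rounds has at most $n$ vertices and gap $\Omega(t)$. This is again at least $c^{\,j}t\sqrt{L/B}$, which completes the proof of Theorem 1.1. □

## 4. The upper bound and orthogonal separators

An *$m$-orthogonal separator* of a set of unit vectors, with distortion $\Delta$, scale $\alpha>0$, and threshold $0<b<1$, is a random subset $S$ with three properties:

- $\Pr[x\in S]=\alpha$ for all $x$;
- $\Pr[x,y\in S]\le\alpha/m$ whenever $|x-y|^2\ge b$;
- $S$ contains exactly one of $x$ and $y$ with probability at most $\alpha\Delta|x-y|^2$.

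Chlamtac, Makarychev, and Makarychev [7] (see [3, Theorem 2.2]) proved the following. For a fixed threshold, any $n$ vectors satisfying the $\ell_2^2$ triangle inequalities together with the origin admit such a separator with $\Delta=O(\sqrt{\log n\log m})$ and $\alpha\ge1/\mathrm{poly}(n)$. It can be sampled in polynomial time. The next lemma is the standard way to round with it.

**Lemma 4.1.** *If a feasible solution of value $\mathrm{val}$ has an $m$-orthogonal separator with distortion $\Delta$, then $\mathrm{OPT}_{4/m}(G)\le8\Delta\cdot\mathrm{val}$.*

*Proof.* Sample independent separators, and assign each vertex to the first one that contains its vector. Cut all edges between different parts.

Condition on the first sample that contains $x_u$ or $x_v$. A given sample does so with probability at least $\alpha$. Hence an edge $uv$ is cut with probability at most $2\Delta(1-\langle x_u,x_v\rangle)$, and a demand pair stays in one part with probability at most $1/m$. By Markov's inequality, with probability at least $1/2$ the cost is at most $8\Delta\cdot\mathrm{val}$ and at most a $4/m$ fraction of the demand pairs remain connected. □

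Taking $m=4/\varepsilon$ gives $\operatorname{gap}(n,\varepsilon)=O(\sqrt{\log n\log(1/\varepsilon)})$, together with a randomized polynomial-time algorithm. This completes the proof of Corollary 1.2.

For Corollary 1.4, take the instance from the proof of Theorem 1.1 with $\varepsilon=4/m$ and $j=\lceil2/\gamma\rceil$, together with the vectors of Lemma 3.1. These vectors have value at most 44, while $\mathrm{OPT}_{4/m}(G)=\Omega_\gamma(\sqrt{\log n\log m})$. Their inner products are nonnegative, so the triangle inequalities involving the origin hold as well. Lemma 4.1 now gives the claimed bound on $\Delta$.

## 5. Concluding remarks

The results locate the point at which bicriteria MULTICUT separates from SPARSEST-CUT. For fixed $0<\gamma\le1/2$ and $\varepsilon\ge1/n$, the semidefinite gap is $\Omega((\log n)^{1/2+\gamma})$ if and only if $\log(1/\varepsilon)=\Omega((\log n)^{2\gamma})$. The algorithm of Section 4 also shows that a hardness proof that tolerates a constant fraction of connected pairs, as the one in [6] does, cannot exceed $O(\sqrt{\log n})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our lower bounds concern the relaxation, and we do not prove a matching hardness of approximation.

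When $\log(1/\varepsilon)=(\log n)^{o(1)}$, our bound is not tight up to a constant. The bottleneck is the auxiliary vectors $U_i^s$ and $\Psi$, whose norms we bound only by $(K/\ell)^{O(K)}$. This keeps $K$ below roughly $\log(1/\varepsilon)$, and each additional round loses a constant factor.

Finally, Corollary 1.4 shows that, in its range of $m$, the algorithms of [3, 7, 13] cannot be improved by a better general construction of orthogonal separators. It does not show that their approximation factors are optimal, because their relaxations have further constraints that our vectors need not satisfy.
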